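# Bipartite Matching with Income Effects or Budgets: Single-Crossing Auctions in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a unit-demand auction with $m$ bids and $n$ items, and let $N=m+n$. The utility of a bid for an item is an arbitrary decreasing bijection of the price, so bidders may have income effects. The bids and items are given in an order that makes the preferences single-crossing. We compute the minimum stable prices and a supporting matching exactly, charging unit time for a comparison or for an evaluation of a utility or its inverse. With arbitrary outside options and reserve prices, we give a deterministic $N^{1+o(1)}$-time algorithm. If some stable outcome matches the entire smaller side, we reduce the time to $O(N\log^2N)$ in expectation.

We then consider distinct hard budgets that are unrelated to the order of the bids. If there are $n$ bids, every bid receives an item, reserves are zero, and all bids rank the items in the given order at equal prices, we find the minimum envy-free prices in $O(n\log^4n)$ time. This case includes position auctions with distinct budgets.

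## 1 Introduction

In a unit-demand auction, each bidder wants at most one item. An outcome is *stable* if every bidder receives a favorite option at the posted prices and every unsold item is priced at its reserve. When utility is value minus price, stable allocations are maximum weight matchings, and the minimum stable prices are the VCG prices [17]. This quasilinear model is a poor fit for expensive goods such as housing, and for bidders with limited funds. Stable outcomes exist without quasilinearity [20], and Demange and Gale [10] show that charging the minimum stable prices remains strategyproof. For such markets, Alaei et al. [4] give a recursive characterization of these prices, Arunachaleswaran et al. [6] give an approximation scheme for equilibria under piecewise linear utilities, and Aziz [8, Appendix E] finds the minimum prices with polynomially many queries. For hard budgets and otherwise quasilinear utilities, Aggarwal et al. [3] give an $O(mn^3)$-time algorithm; see also Dütting et al. [12]. With unrestricted preferences, an algorithm may have to inspect all $mn$ bid-item pairs.

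Domaniç, Lam, and Plaxton [11] seek bidding languages that are useful and yet admit faster algorithms. They study the utilities $a_i+b_iq_j-p$, where bid $i$ has intercept $a_i$ and slope $b_i$, and item $j$ has quality $q_j$. For $m\ge n$ they obtain $O(m\sqrt n\log^2n)$ time. Near-linear algorithms are known for some related weight structures, including bitonic Monge arrays [1] and fixed integer powers of distance on a line [5]. All of these methods add edge weights, and so depend on quasilinearity.

In the present paper, we show that almost linear time requires neither linearity in quality nor linearity in money. It suffices that the preferences be *single-crossing*: if a bid accepts a move to a higher item at some change in price, then so does every higher bid. This is the generalized increasing differences condition of Legros and Newman [16], and it underlies assignment models of housing [15, 19]. It holds for the bids of [11] sorted by slope. It also holds for
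$$a_i+b_iq_j-p-\theta\max(0,\,p-B_i),$$
which describes a bidder who borrows at rate $\theta\ge0$ beyond a cash holding $B_i$, provided that the slopes are nonnegative and both $b_i$ and $B_i$ are nondecreasing in $i$. Single crossing tells us how to match the winners to the sold items. It does not identify either set, since outside options and reserves are arbitrary.

We prove three results.

1. The minimum stable prices of any single-crossing auction can be found deterministically in $N\cdot2^{O(\sqrt{\log N\log\log N})}$ time (Theorem 1).
2. If some stable outcome matches the entire smaller side, then $O(N\log^2N)$ expected time suffices (Theorem 2). After adding dummy bids, this covers zero reserves whenever all bids prefer higher items at equal prices. It also covers the auctions of [11].
3. Suppose that $n$ bids must each receive one of $n$ items, all prefer higher items at equal prices, and reserves are zero. Then the minimum envy-free prices under arbitrary distinct hard budgets can be found in $O(n\log^4n)$ time (Theorem 3). Here the matching need not respect the order of the bids. The result covers the position auctions with budgets of Ashlagi et al. [7].

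We know of no earlier subquadratic bound for any of these three problems. The obstacle is that a price propagates along an alternating path through a composition of unrelated monotone maps. Such a composition has no short summary, so the convolutions of [11] are unavailable, and numerical bisection does not give exact answers.

Our algorithms solve a single instance, whereas [11] also maintains an outcome under bid insertions. Our bounds count operations on reals, not bit operations. We do not handle hard budgets together with arbitrary outside options or reserves.

**Organization.** Sect. 2 defines the model. Sect. 3 reduces the problem to finding the matched bids and items. Sect. 4 solves that problem in general, and Sect. 5 gives the faster algorithm. Sect. 6 treats hard budgets.

## 2 Preliminaries

An *auction* has bids $1,\dots,m$ and items $1,\dots,n$. Bid $i$ obtains utility $u_i(j,p)$ from item $j$ at price $p$, where $u_i(j,\cdot)$ is a strictly decreasing bijection of $\mathbb R$ with inverse $w_i(j,\cdot)$. Evaluating $u$ or $w$, comparing two reals, and manipulating an index each take unit time.

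The auction is *single-crossing* if, for all $i<i'$, $j<j'$, and all $p,p'$,
$$u_i(j',p')\ge u_i(j,p)\quad\Longrightarrow\quad u_{i'}(j',p')\ge u_{i'}(j,p).\tag{1}$$
We assume (1) throughout. It is unaffected by shifting the utilities of one bid or the prices of one item. We therefore measure utilities from the outside options and prices from the reserves, so that both are zero without loss of generality.

A *curve* of bid $i$ is a function $j\mapsto w_i(j,s)$ for a fixed $s$. Exactly one curve of bid $i$ passes through any point $(j,p)$. Of two distinct curves of a bid, one is strictly higher at every item.

**Lemma 1.** Let $C$ and $C'$ be curves of bids $i\le i'$, and let $j\le j'$. Then $C'(j)\ge C(j)$ implies $C'(j')\ge C(j')$, and $C'(j')\le C(j')$ implies $C'(j)\le C(j)$. Both implications also hold with strict inequalities.

*Proof.* We may assume $i<i'$ and $j<j'$. Suppose that $C'(j)=C(j)$. Bid $i$ is indifferent between $(j,C(j))$ and $(j',C(j'))$, so bid $i'$ weakly prefers the latter. Thus $C'(j')\ge C(j')$. If $C'(j)>C(j)$, apply this argument to the curve of $i'$ through $(j,C(j))$, which lies strictly below $C'$. This proves both versions of the first implication. The others are their contrapositives. □

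The first implication is condition (1) with bids and items interchanged and $w$ in place of $u$. Thus the model is symmetric in its two sides. The strict version says that a list of curves in bid order forms a totally monotone matrix. The SMAWK algorithm [2] therefore finds their maximum at every item in $O(N)$ time.

An *outcome* $(M,s,p)$ consists of a matching $M$, surpluses $s\ge0$, and prices $p\ge0$ such that $s_i\ge u_i(j,p_j)$ for every pair $(i,j)$, with equality on $M$. The inequality says that the curve $w_i(\cdot,s_i)$ lies weakly below $p$. A pair is *tight* if equality holds.

An outcome is *bid-clearing* if unmatched bids have surplus zero, *item-clearing* if unmatched items have price zero, and *stable* if it is both. Every auction has a stable outcome [10, 20]. A stable outcome is *bidder-optimal* if its prices are componentwise minimum among stable outcomes. Its surpluses are then maximum, because stability gives $s_i=\max(0,\max_ju_i(j,p_j))$.

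The *selection* of a matching is the pair $(X,Y)$ of its sets of bids and items. A selection is *stable* if it belongs to the matching of a stable outcome. The *ordered matching* on $(X,Y)$ pairs the $t$-th bid of $X$ with the $t$-th item of $Y$.

## 3 Selection Framework

In this section we show that it suffices to find any stable selection. The first lemma is the decomposition argument of Demange and Gale [10].

**Lemma 2.** Let $(M,s,p)$ be an outcome.

1. If it is bid-clearing, some stable outcome has surpluses at least $s$. If it is item-clearing, some stable outcome has prices at least $p$.
2. If it is stable, then every stable selection is the selection of a matching $M''$ such that $(M'',s,p)$ is stable. This remains true if some pairs are forbidden, meaning that they cannot be matched and impose no inequality.

*Proof.* Let $(M,s,p)$ be bid-clearing and let $(M',s',p')$ be stable. Put $I=\{i:s_i>s'_i\}$ and $J=\{j:p_j<p'_j\}$. A bid $i\in I$ has $s_i>0$, so $M$ matches it to some $j$. Since $u_i(j,p_j)>s_i'\ge u_i(j,p'_j)$, we have $j\in J$. An item $j\in J$ has $p'_j>0$, so $M'$ matches it to some $i$. Since $s_i\ge u_i(j,p_j)>s'_i$, we have $i\in I$. Hence $|I|=|J|$, and both matchings pair $I$ with $J$.

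Use the first outcome on $I\cup J$ and the second elsewhere. The result has surpluses $\max(s,s')$ and prices $\min(p,p')$, and it is stable. By symmetry, this proves claim 1.

For claim 2, let $M'$ have the given selection. Applying the first paragraph in both directions shows that $M$ and $M'$ both perfectly match the set of bids and items on which $(s,p)$ and $(s',p')$ differ. Let $M''$ agree with $M$ on this set and with $M'$ elsewhere. Its pairs are tight under $(s,p)$, and everything unmatched has surplus or price zero. Only the inequalities for pairs in $M\cup M'$ were used. □

**Lemma 3.** The ordered matching on any stable selection forms a stable outcome with the surpluses and prices of any stable outcome.

*Proof.* By Lemma 2, some matching on the selection does so. Suppose that it contains $(i,j')$ and $(i',j)$, with $i<i'$ and $j<j'$. Let $C$ and $C'$ be the curves of $i$ and $i'$ at their surpluses. From $C'(j)=p_j\ge C(j)$, Lemma 1 gives $C'(j')\ge C(j')=p_{j'}$. So $(i',j')$ is tight, and symmetrically $(i,j)$ is tight. Exchanging partners reduces the number of inversions, and we repeat. □

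**Lemma 4.** Given a stable selection, a bidder-optimal outcome can be computed in $O(N)$ time.

*Proof.* Let $(i_1,j_1),\dots,(i_k,j_k)$ be the ordered matching on the selection $(X,Y)$. Define
$$U_t(z)=w_{i_t}\bigl(j_{t+1},u_{i_t}(j_t,z)\bigr),\qquad D_t(z)=w_{i_{t+1}}\bigl(j_t,u_{i_{t+1}}(j_{t+1},z)\bigr).$$
These maps are increasing, and $U_t(D_t(z))\le z$ by Lemma 1. By Lemma 3, every stable price vector is zero outside $Y$, and its entries $z_t=p_{j_t}$ satisfy
$$z_t\ge\max\Bigl(0,\max_{i\notin X}w_i(j_t,0)\Bigr),\qquad z_{t+1}\ge U_t(z_t),\qquad z_t\ge D_t(z_{t+1}).\tag{2}$$

Initialize $z$ to the first bound, using SMAWK. In order of increasing $t$, raise $z_{t+1}$ as needed to meet the second bound. In order of decreasing $t$, raise $z_t$ as needed to meet the third. The last pass preserves the second bound because $U_t(D_t(z))\le z$. Every increase is forced, so $z$ is the least solution of (2).

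It remains to show that $z$, extended by zeros, is stable. Let $C_t$ be the curve of $i_t$ through $(j_t,z_t)$. By (2) and Lemma 1, $C_{t+1}\ge C_t$ from $j_{t+1}$ on, and $C_{t+1}\le C_t$ up to $j_t$. Hence $C_t(j_{t'})\le z_{t'}$ for all $t,t'$. The first bound in (2) handles the unmatched bids on sold items. Finally, our surpluses are at least those of a stable outcome. They are therefore nonnegative and satisfy the inequalities for the unsold items. □

## 4 A Basic Selection Algorithm

We repeatedly split off a small initial part of the auction. To test a proposed split, we solve the small part recursively and make one greedy pass over the rest. The pass resembles the propagation of optimality conditions along a chain used by Lu and Hochbaum [18].

A *cut* is a pair $(i,j)$ with $0\le i\le m$ and $0\le j\le n$. Its *left part* is the auction on the bids at most $i$ and the items at most $j$. Its *right part* is the auction on the remaining bids and items. The *imbalance* of a selection $(X,Y)$ at the cut is $|X\cap[1,i]|-|Y\cap[1,j]|$. Let $e(i,j)$ be the minimum imbalance of a stable selection.

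**Lemma 5.** If $e(i,j)=0$, then the union of any stable selections of the two parts is a stable selection.

*Proof.* Take an ordered stable outcome with imbalance zero. No matched pair crosses the cut, so the outcome restricts to a stable outcome of each part. By Lemma 3, we can substitute the given selections without changing any surplus or price. □

**Algorithm 1** Testing a cut.

```
Input: A cut (i, j) and the bidder-optimal surpluses σ of its left part.
Output: Whether e(i, j) ≤ 0.
1: f(k) ← max{ w_a(k, σ_a) : a ≤ i } for all k > j   (−∞ if i = 0)
2: C ← f;  a ← i
3: for k = j + 1 to n do
4:     if C(k) > 0 then
5:         if no bid b > a has u_b(k, C(k)) ≥ 0 then return false
6:         a ← the least such b
7:         C ← the curve of a through (k, C(k))
8: return true
```

**Lemma 6.** Algorithm 1 is correct and runs in $O(N)$ time.

*Proof.* Line 1 uses SMAWK, a curve is stored as a bid and a surplus, and both indices only advance. This gives the time bound. Let $(a_1,k_1),(a_2,k_2),\dots$ be the pairs chosen, and let $C_1,C_2,\dots$ be their curves.

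Suppose that $e(i,j)\le0$. Take an ordered stable outcome $(M,s,p)$ with nonpositive imbalance. It matches no left bid to a right item, so its restriction to the left part is bid-clearing. Lemma 2 gives $s_a\le\sigma_a$ for $a\le i$. Hence $f\le p$ on the right items.

We show inductively that $a_t$ exists, that $M$ matches $k_t$ to a bid $b_t\ge a_t$, and that $C_t\le p$ from $k_t$ on. When $k_t$ is reached, $p_{k_t}\ge C(k_t)>0$, so $k_t$ has a partner $b_t$. We have $b_1>i$, and $b_t>b_{t-1}\ge a_{t-1}$ for $t>1$. Also $u_{b_t}(k_t,C(k_t))\ge s_{b_t}\ge0$. Thus $a_t$ exists and is at most $b_t$. By Lemma 1, $C_t\le w_{b_t}(\cdot,s_{b_t})\le p$ from $k_t$ on. The algorithm therefore returns true.

Conversely, suppose that it returns true. Put $z_{k_t}=C_t(k_t)$, and put $z_k=0$ for the other right items. We claim that $f$ and all $C_t$ are at most $z$ on the right items. This is immediate if no pair was chosen. Otherwise, let $C_0$ be a curve from line 1 that attains $f(k_1)$. The curves $C_{t-1}$ and $C_t$ agree at $k_t$. So $C_t\le C_{t-1}$ up to $k_t$, and $C_t\ge C_{t-1}$ from $k_t$ on. A highest curve at item $k$ is therefore $C_t$, where $t$ counts the chosen items up to $k$. Its value is $z_k$ if $k$ was chosen, and is nonpositive otherwise. Each curve in line 1 is nonpositive on the right items before $k_1$, and is at most $C_1$ from $k_1$ on. The claim follows.

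Give the unchosen right bids sufficiently large surpluses. The chosen pairs and $z$ then form an item-clearing outcome of the right part. By Lemma 2, that part has a stable outcome with prices at least $z\ge f$. Let $\mathcal O$ be its union with the bidder-optimal outcome of the left part. If we forbid all pairs of a right bid and a left item, then $\mathcal O$ is stable.

Now take any ordered stable outcome $(M,s,p)$ of the original auction. If its imbalance is nonpositive, we are done. Otherwise it uses no forbidden pair. By Lemma 2, a matching with the selection of $\mathcal O$ is stable with $(s,p)$ in the restricted auction. Since $(s,p)$ satisfies all the original inequalities, this selection is stable in the original auction. Its imbalance is zero. □

**Theorem 1.** A bidder-optimal outcome of any single-crossing auction can be computed deterministically in $N\cdot2^{O(\sqrt{\log N\log\log N})}$ time.

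*Proof.* By Lemma 4, it suffices to find a stable selection. Fix an integer $K\ge2$. An auction with $\nu\le2$ bids and items in total is trivial. For $\nu>2$, let $d=\max(2,\lfloor\nu/K\rfloor)$, and repeat the following round while more than $d$ bids and items remain.

List the cuts of the remaining auction with $i+j\in\{d-1,d\}$ in order of increasing $i-j$. Each move along this list increments $i$ or decrements $j$. It increases every imbalance, and hence $e$, by zero or one. The left part of the first cut has no bids or has all the items, so $e\le0$ there. Symmetrically, $e\ge0$ at the last cut. Thus the last cut with $e\le0$ has $e=0$.

Find this cut by binary search. Each test solves the left part recursively and applies Lemmas 4 and 6. Record a stable selection of the left part of the cut found, and remove that part. After the last round, solve the remainder recursively. By Lemma 5, the union of the selections is stable.

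Let $\tau(h)$ be the worst-case time divided by $\nu$, over sizes $\nu\le\min(N,2K^h)$. For $\nu\le2K$ we have $d=2$, so $\tau(1)=O(K)$. For larger $\nu$, each round removes at least $d-1\ge\nu/(4K)$ bids and items. There are thus $O(K\log N)$ tests, each with a recursive call of size at most $\nu/K$ and $O(\nu)$ other work. It follows that
$$\tau(h)\le O(\log N)\cdot\bigl(\tau(h-1)+K\bigr).$$
Hence $\tau(h)\le K\cdot O(\log N)^h$. Take $\log K=\lceil\sqrt{\log N\log\log N}\,\rceil$ and $h=\lceil\log N/\log K\rceil$. □

## 5 A Scaling-Based Selection Algorithm

Call an auction *saturated* if some stable outcome has $\min(m,n)$ matched pairs.

**Theorem 2.** A bidder-optimal outcome of a saturated single-crossing auction can be computed by a Las Vegas algorithm in $O(N\log^2N)$ expected time.

Suppose that the dummy bid $u(j,p)=-p$ can be placed in the bid order without violating (1). For the bids of [11], it goes at slope zero. If every $u_i(j,p)$ is nondecreasing in $j$, it goes first. As in [11], we may then add $n$ dummy bids. The stable prices are unchanged, and the auction becomes saturated because unsold items can be given to dummies.

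Before the proof, we describe the idea. A guess of the winners suggests, for each two consecutive bids, an item for which they compete. We use these items to convert surplus from one bid to the next, which ranks all bids on a single scale. We then choose the best-ranked winners among the sets close to the guess. This halves the distance to a stable selection. The plan is modeled on proximity scaling [14], but there is no objective function here, and the analysis uses only order.

By symmetry, assume that $m\ge n\ge1$ and that some stable outcome sells every item.

### 5.1 Paths and Certificates

A *path* is a sequence $x_0,\dots,x_m$ with $x_0=0$, $x_m=n$, and increments in $\{0,1\}$. It represents the set $S(x)=\{i:x_i>x_{i-1}\}$. For $1\le i<m$, define
$$T_{i,j}(s)=u_{i+1}\bigl(j,w_i(j,s)\bigr).$$
This is an increasing bijection in $s$. By Lemma 1, it is nondecreasing in $j$. Set $T_{i,0}=-\infty$ and $T_{i,n+1}=+\infty$.

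A vector $\varphi\in\mathbb R^m$ *certifies* $x$ if it is nonnegative on $S(x)$, nonpositive elsewhere, and
$$T_{i,x_i}(\varphi_i)\le\varphi_{i+1}\le T_{i,x_i+1}(\varphi_i)\qquad(1\le i<m).\tag{3}$$
With $C_i=w_i(\cdot,\varphi_i)$, condition (3) says that $C_{i+1}\le C_i$ on the items up to $x_i$, and $C_{i+1}\ge C_i$ on the others.

**Lemma 7.** A path $x$ is certified if and only if $S(x)$ and the set of all items form a stable selection.

*Proof.* Let $\varphi$ certify $x$. For fixed $j$, the value $C_i(j)$ is nondecreasing in $i$ up to the $j$-th bid of $S(x)$, and nonincreasing afterward. Put $p_j=\max_iC_i(j)$ and $s=\max(\varphi,0)$. With the ordered matching, this is a stable outcome once the reserves are lowered below $\min_jp_j$. An original stable outcome that sells every item remains stable when the reserves are lowered. By Lemma 3, its surpluses and prices support our ordered matching. The selection is thus stable in the original auction.

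Conversely, take an ordered stable outcome on this selection, and put $\varphi_i=\max_ju_i(j,p_j)$. The sign conditions hold. Each curve $C_i$ lies weakly below $p$ and touches it somewhere. A winner $i$ touches at $x_i=x_{i-1}+1$. Consider a loser $i$, and let $k=x_i=x_{i-1}$. If it touches at an item $j\le k$, then Lemma 1, applied to $i$ and the winner of $k$, shows that it touches at $k$. Similarly, if it touches at $j>k$, then it touches at $k+1$.

So for any $i<m$, with $k=x_i$, each of $C_i$ and $C_{i+1}$ touches $p$ at $k$ or $k+1$. If $k\ge1$ and $C_{i+1}(k)>C_i(k)$, then by Lemma 1 the curve $C_i$ touches at neither. If $k<n$ and $C_{i+1}(k+1)<C_i(k+1)$, then $C_{i+1}$ touches at neither. This proves (3). □

### 5.2 Halving the Error

Fix a path $c$ and let $g_i=\max(c_i,1)$. For $a\le b$, let
$$F_{a,b}=T_{b-1,g_{b-1}}\circ\cdots\circ T_{a,g_a},$$
where $F_{a,a}$ is the identity. The *key* of bid $b$ is $\kappa_b=F_{1,b}^{-1}(0)$. For $a<b$, the number $F_{a,b}(0)=F_{1,b}(\kappa_a)$ has the sign of $\kappa_a-\kappa_b$. Order the bids by increasing key, breaking ties by index.

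For integers $\alpha,\beta\ge0$, let $\mathit{tube}(c,\alpha,\beta)$ be the set of paths $x$ with $c_i-\alpha\le x_i\le c_i+\beta$ for all $i$. These are the paths between a lowest and a highest path, so their sets $S(x)$ are the bases of a matroid [9]. Let $\mathit{greedy}(c,\alpha,\beta)$ be the path of the greedy base in key order. It maximizes $|S(x)\cap H|$ over the tube for every initial segment $H$ of that order.

**Lemma 8.** Let $0\le\alpha\le\gamma$ and $0\le\beta\le\delta$ be integers, and let $x=\mathit{greedy}(c,\alpha,\beta)$. If $\mathit{tube}(c,\gamma,\delta)$ contains a certified path, then so does $\mathit{tube}(x,\gamma',\delta')$, where
$$\gamma'=\max(\beta,\gamma-\alpha),\qquad\delta'=\max(\alpha-1,\delta-\beta).$$

*Proof.* Choose a certified $y\in\mathit{tube}(c,\gamma,\delta)$ that minimizes $\sum_i|x_i-y_i|$, and let $\varphi$ certify it.

Suppose that $\max_i(x_i-y_i)>\gamma'$. Let $[a,b-1]$ be a maximal interval on which the maximum is attained. Then $a\in S(x)\setminus S(y)$ and $b\in S(y)\setminus S(x)$. On this interval,
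$$y_i<x_i-\beta\le c_i,\qquad x_i>y_i+\gamma-\alpha\ge c_i-\alpha.$$
By the second inequality, replacing $a$ with $b$ in $S(x)$ stays within $\mathit{tube}(c,\alpha,\beta)$. Hence $\kappa_a\le\kappa_b$, that is, $F_{a,b}(0)\le0$. By the first inequality and (3),
$$\varphi_{i+1}\le T_{i,y_i+1}(\varphi_i)\le T_{i,g_i}(\varphi_i)\qquad(a\le i<b).$$
Therefore
$$0\le\varphi_b\le F_{a,b}(\varphi_a)\le F_{a,b}(0)\le0.$$
All the maps are strictly increasing, so equality holds throughout. In particular, $\varphi_a=\varphi_b=0$, and $\varphi_{i+1}=T_{i,y_i+1}(\varphi_i)$ on the interval. Thus $\varphi$ also certifies the path obtained by raising $y$ by one on $[a,b-1]$. That path lies between $x$ and $y$, so it belongs to $\mathit{tube}(c,\gamma,\delta)$. This contradicts the choice of $y$.

Now suppose that $\max_i(y_i-x_i)>\delta'$, and choose $[a,b-1]$ in the same way. Then $a\in S(y)\setminus S(x)$ and $b\in S(x)\setminus S(y)$. On the interval, $y_i\ge x_i+\alpha\ge c_i$ and $y_i\ge1$, so $y_i\ge g_i$. Also $x_i<y_i-\delta+\beta\le c_i+\beta$. We may therefore replace $b$ with $a$ in $S(x)$, so $F_{a,b}(0)\ge0$. The lower bounds in (3) give
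$$0\ge\varphi_b\ge F_{a,b}(\varphi_a)\ge F_{a,b}(0)\ge0.$$
Equality again holds throughout. So $\varphi$ certifies $y$ lowered by one on the interval, a contradiction. □

### 5.3 Fast Computation of the Greedy Path

Computing all keys directly would take quadratic time. However, one key can be compared with all keys in a surrounding interval in time proportional to its length. We use such comparisons to split the problem into disjoint intervals, in the manner of threshold decomposition [13].

**Lemma 9.** The path $x=\mathit{greedy}(c,\alpha,\beta)$ can be computed in $O(N\log N)$ expected time.

*Proof.* A subproblem is an interval $(d,d']$ of bids for which $x_d$ and $x_{d'}$ are known. Some of its bids are *undecided*, and membership in $S(x)$ is known for the rest. Initially the interval is $(0,m]$ and all bids are undecided. If at most one bid is undecided, counting finishes the subproblem. Below, all sets are restricted to $(d,d']$.

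Otherwise, pick an undecided pivot uniformly at random. Start with surplus zero at the pivot, and apply the maps $T_{i,g_i}$ and their inverses across the interval. The value at a bid is positive, zero, or negative according as its key is less than, equal to, or greater than that of the pivot. We thus obtain the set $H$ of bids up to and including the pivot in key order.

The lowest and highest tube paths between the known endpoints are
$$\ell_i=\max(c_i-\alpha,\;x_d,\;x_{d'}-d'+i),\qquad h_i=\min(c_i+\beta,\;x_{d'},\;x_d+i-d).$$
Put $z_d=x_d$, and let $z_i$ be the point of $[\ell_i,h_i]$ nearest to $z_{i-1}+\mathbf 1[i\in H]$. Since $\ell$ and $h$ have increments in $\{0,1\}$, so does $z$.

Between consecutive bids, draw an arc $i\to i+1$ if $z_i<h_i$, and an arc $i+1\to i$ if $z_i>\ell_i$. Let $R$ be the set reachable from $H\setminus S(z)$. A bid $a\in H\setminus S(z)$ has $z_a=h_a$, so it reaches nothing to its right. A bid $b\in S(z)\setminus H$ has $z_b=\ell_b$, so it cannot be reached from its right. Hence $R\cap S(z)\subseteq H$. By definition, $H\setminus R\subseteq S(z)$.

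Every maximal interval $[a,b]$ of $R$ has $z_{a-1}=\ell_{a-1}$ and $z_b=h_b$, so $x_b-x_{a-1}\le z_b-z_{a-1}$. Consequently,
$$|S(x)\cap H|\le|S(x)\cap R|+|H\setminus R|\le|S(z)\cap R|+|H\setminus R|=|S(z)\cap H|.$$
Since $z$ could be substituted into the greedy path, equality holds throughout. Thus $x$ agrees with $z$ at each such $a-1$ and $b$. Moreover, $S(x)$ contains $H\setminus R$ and avoids $R\setminus H$. We recurse on the maximal intervals of $R$ and of its complement.

This step takes $O(d'-d)$ time. The undecided bids of each child lie entirely inside or entirely outside $H$. With probability at least $1/3$, neither side contains more than three quarters of the undecided bids. So each bid belongs to $O(\log N)$ subproblems in expectation. □

*Proof of Theorem 2.* Let $2^h$ be the least power of two that is at least $n$, and start with any path $c$. By Lemma 7, $\mathit{tube}(c,2^h,2^h)$ contains a certified path. Replace $c$ by $\mathit{greedy}(c,\alpha,\alpha)$ for $\alpha=2^{h-1},\dots,2,1$. By Lemma 8, $\mathit{tube}(c,1,1)$ now contains a certified path. A further step with $(\alpha,\beta)=(1,1)$ gives the same guarantee for $\mathit{tube}(c,1,0)$. After a final step with $(\alpha,\beta)=(1,0)$, the path $c$ itself is certified. Lemmas 4, 7, and 9 complete the proof. □

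## 6 Hard Budgets

### 6.1 Preliminaries

A *budgeted auction* has $n$ bids and $n$ items, with zero reserves. The utilities satisfy (1) and are nondecreasing in the item, so every curve is nondecreasing. The bids have distinct positive budgets $B_i$, in any order. Following [12], bid $i$ can *afford* a price $p$ if $p<B_i$.

A perfect matching with nonnegative prices is *envy-free* if each bid can afford its item and weakly prefers it to every other item that it can afford. Let $C_i$ be the curve of bid $i$ through its item and price. The preference condition says that
$$\min(B_i,C_i(k))\le p_k\qquad\text{for all } i,k.\tag{4}$$

**Theorem 3.** The minimum envy-free prices of a budgeted auction, and a supporting matching, can be computed deterministically in $O(n\log^4n)$ time.

### 6.2 A Basic Algorithm with Budgets

We tentatively arrange the bids by budget, and then let them move down in bid order.

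A *segment* consists of a set $U$ of bids, an interval of $|U|$ items starting at an item $\lambda$, and two functions $f$ and $g$ on items. These record the competition from bids already placed below and above the interval. Initially the segment contains everything, $f=0$, and $g=-\infty$. For $r\in U$, define
$$\mathit{pos}(r)=\lambda+|\{r'\in U:B_{r'}<B_r\}|.$$
A sentinel $\bot$ has budget $0$ and position $\lambda-1$. For an item $k$ of the segment, let $r$ be the bid or sentinel at position $k-1$, and put $P(k)=\max(f(k),B_r)$. We call $(k,P(k))$ the *option of $r$*.

A *step* places the lowest-numbered bid $a\in U$. The options of those $r$ with $B_r<B_a$ are *available*. The step chooses the available option $(k,z)$ that $a$ likes best, breaking ties toward the richer $r$. It gives item $k$ to $a$ at price $z$, which defines $C_a$, and creates two segments.

- The *lower segment* has the bids of $U$ with budget at most $B_r$, the items below $k$, and the functions $f$ and $\max(g,C_a)$.
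- The *upper segment* has the other bids of $U-a$, the items above $k$, and the functions $f^+=\max(f,\min(B_a,C_a))$ and $g$.

In the upper segment, bids poorer than $a$ move up one position. All other positions are unchanged. The algorithm recurses on both segments, and we call $a$ an *ancestor* of their bids.

The function $f$ is always nondecreasing. Moreover, $z\ge f(k)$ implies
$$f(l)\le f^+(l)\le C_a(l)\qquad(l\ge k).\tag{5}$$
Indeed, $C_a(l)\ge z\ge0$. For each term $\min(B_{a'},C_{a'})$ of $f$, either $B_{a'}\le z$, or $C_{a'}(k)\le z$ and Lemma 1 applies because $a'<a$.

**Lemma 10.** In every segment, $f(\mathit{pos}(r))<B_r$ for each bid $r$, and $g(l)\le P(l)$ for each item $l$. Every available option is affordable.

*Proof.* An available item $k$ is at most $\mathit{pos}(a)$, so the last claim follows from the first. The first two claims hold initially. They pass to the lower segment, where $P$ is unchanged and all options were available to $a$.

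Consider a bid $r'$ of the upper segment. If it is richer than $a$, its position is unchanged, and there $f^+\le\max(f,B_a)<B_{r'}$. Otherwise it moves to the item $l$ of its option. By the tie rule, that option was strictly worse for $a$, so $\max(f(l),B_{r'})>C_a(l)$. By (5), $B_{r'}>C_a(l)\ge f^+(l)$.

Let $P^+$ denote the option prices of the upper segment. For $l\le\mathit{pos}(a)+1$ we have $P(l)\le\max(f(l),B_a)$, so
$$P^+(l)\ge f^+(l)\ge\min(P(l),C_a(l)).$$
For larger $l$, the bid at position $l-1$ is unchanged, so $P^+(l)\ge P(l)$. Finally, $g(k)\le z$ and Lemma 1 give $g\le C_a$ above $k$. Hence $g\le P^+$. □

**Lemma 11.** The resulting matching is envy-free, and its prices $p$ are the minimum envy-free prices.

*Proof.* Affordability follows from Lemma 10. For (4), we first show that if $i$ lies in the upper segment of $c$, then $C_i\le C_c$ up to the item of $c$. Let the segment in which $i$ is placed start at $\lambda$. Item $\lambda-1$ belongs to an ancestor $c'$, which is $c$ or lies in the upper segment of $c$. The function $f$ has not changed since $c'$ was placed. The option of $\bot$ was available to $i$, so (5) gives $C_i(\lambda)\le f(\lambda)\le C_{c'}(\lambda)$. By Lemma 1, $C_i\le C_{c'}$ up to $\lambda$. The claim follows by induction on depth.

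Now let $a\ne i$ hold item $k$. If $i$ is an ancestor of $a$, then (4) follows from $p_k\ge\max(f(k),g(k))$. Otherwise, let $c$ be their last common ancestor, allowing $c=a$. If $i$ is in the lower segment of $c$, then $B_i$ is at most the price paid by $c$. That price is at most $\min(B_c,C_c(k))\le p_k$. If $i$ is in the upper segment, then $C_i(k)\le C_c(k)\le p_k$. This proves (4).

Next, each item $k$ with $p_k>0$ has a *supporter*: a bid $i$ on a lower item with $\min(B_i,C_i(k))\ge p_k$. Let $a$ hold $k$. If $p_k=f(k)$, an ancestor of $a$ is a supporter. Otherwise $p_k=B_r$ for a bid $r$ in the lower segment of $a$. By Lemma 10, $r$ receives an item $l<k$ at a price of at least $C_a(l)$. Since $r>a$, Lemma 1 gives $C_r(k)\ge p_k$, so $r$ is a supporter.

Let $p'$ be any envy-free price vector, and suppose that $J=\{k:p'_k<p_k\}$ is nonempty. Consider the $|J|$ holders of $J$ and a supporter of $\min J$. Under $p'$, each can afford an item of $J$ that gives strictly more utility than it has under $p$. No item outside $J$ does so. These $|J|+1$ bids must all be matched into $J$, a contradiction. □

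For a position auction, take $u_i(j,p)=b_iq_j-p$ with $b_i,q_j\ge0$, distinct budgets, and more bids than slots. Add items of quality zero to equalize the sides. Item 1 has no supporter and so costs zero. By envy-freeness, all the added items then cost zero. All utilities are therefore nonnegative, and the minimality argument also applies against envy-free outcomes that leave bids or slots unmatched.

### 6.3 Fast Implementation

Scanning every option at every step may take quadratic time. We instead guess that the choices stay near the ends of the segment, and verify the guesses in batches. Correcting a wrong guess makes a large amount of progress. A similar tradeoff appears in Wilber's algorithm for least-weight subsequences [21].

**Chains.** Given a segment with $\nu$ bids, rank them from $1$ to $\nu$ by budget. Call the first $\lfloor\nu/2\rfloor$ *poor* and the others *rich*. After each step, keep the lower segment if the chosen $r$ is rich, and keep the upper segment otherwise. Continue until the kept segment is empty. We call this sequence of steps a *chain*. Every discarded segment has at most $\nu/2$ bids and is solved recursively. It thus suffices to compute a chain in $O(\nu\log^3n)$ time.

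The kept segment consists of the unplaced bids with rank in an interval $(x,y]$, initially $(0,\nu]$. Choosing a poor bid sets $x$ to its rank, and choosing a rich bid sets $y$ to its rank. The *progress* of a sequence of steps is the number of steps plus the decrease in $y-x$.

The *window of radius $\rho$* consists of $\bot$, the poor bids of the segment with rank at most $x+\rho$, and its rich bids with rank at least $y-\rho$. Choices inside a fixed window never discard an unplaced bid outside it. After a choice outside it, the progress since the window was defined exceeds $\rho$.

We allow speculative steps, which may choose any available option. A step that would charge an unaffordable price is skipped. A step or state is *true* if it belongs to the actual chain. By Lemma 10, no step is skipped in a true state.

**Data structures.** We use persistent balanced trees, so earlier states can be inspected or restored. A tree over the ranks gives positions and the next bid to place in $O(\log n)$ time.

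The curves of $g$ arrive in bid order. By Lemma 1, each new curve is highest on a suffix of the items. Storing these intervals supports evaluation in $O(\log n)$ time, and insertion by binary search in $O(\log^2n)$ time.

When a term for $a$ is added to $f$, we delete the terms with smaller budgets, which are dominated by (5). Each remaining term has $B_{a'}>B_a>z\ge f(k)$. Hence $C_{a'}(k)\le z$, and $C_{a'}\le C_a$ from $k$ on. Along the stored list, budgets therefore decrease while curves increase on the items of the segment. So $f$ can be updated and evaluated in $O(\log n)$ time.

**Verification.** For a window $W$, a sequence of steps *passes on $W$* if the following conditions hold.

- (V1) Each step charges a price $z\ge g(k)$, where $g$ is taken before the step.
- (V2) Each bid $r\in W$ satisfies $f(\mathit{pos}(r))<B_r$.
- (V3) Each bid $r\in W$, unless it is the richest of its segment, satisfies $g(l)\le P(l)$ for $l=\mathit{pos}(r)+1$.

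Conditions (V2) and (V3) are tested only in the last state of the sequence, if any, whose kept segment contains $r$. For $O(\rho)$ steps and a window of radius $O(\rho)$, the test takes $O(\rho\log n)$ time. True sequences pass by Lemma 10.

**Lemma 12.** Consider a sequence that starts in a true state and chooses only from a window $W'\subseteq W$ of that state. Suppose that at its first untrue step, the true choice is a bid $r^*\in W\setminus W'$. Then every prefix containing that step fails on $W$.

*Proof.* Let that step place $a$ using the option of $r$, with curve $C_a$. Let $l$ be the item of the option of $r^*$. Since $r^*\notin W'$, it stays in the kept segment until it is placed.

Suppose that $r^*$ is richer than $r$. Then it moves to position $l$. Its option was at least as good for $a$, so $B_{r^*}\le\min(B_a,C_a(l))\le f^+(l)$. Thus (V2) fails for $r^*$. This failure is permanent, because $f$ and $\mathit{pos}(r^*)$ never decrease over time and $f$ is nondecreasing in the item.

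Suppose that $r^*$ is poorer than $r$. Then the lower segment is kept, and the option of $r^*$ was strictly better. After the step,
$$\max(f(l),B_{r^*})<C_a(l)\le g(l),$$
so (V3) fails. Until $r^*$ is placed, later steps are of three kinds.

1. A step that keeps the lower segment preserves $f$ and $\mathit{pos}(r^*)$, and retains a bid richer than $r^*$. So (V3) still fails.
2. A step that keeps the upper segment and places a bid poorer than $r^*$ preserves $\mathit{pos}(r^*)$, the value $\max(f(l),B_{r^*})$, and all richer bids. So (V3) still fails.
3. A step that keeps the upper segment and places a richer bid $a'$ moves $r^*$ to $l$. Let $a'$ receive $(k',z')$, where $k'<l$. Either (V1) fails, or $z'\ge C_a(k')$. In the latter case, Lemma 1 gives $C_{a'}(l)\ge C_a(l)>B_{r^*}$, so (V2) fails. Both failures are permanent. □

**Algorithm 2** The procedure Run$(\rho)$, where $\rho$ is a power of two.

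```
Input: A state with a nonempty kept segment.
Output: A sequence of at most ρ steps from that state.
 1: W ← the window of radius 2ρ
 2: if ρ = 1 then take a step with the best available option in W; return
 3: repeat twice
 4:     Run(ρ/2)
 5:     if the steps of that call fail on W then
 6:         by binary search, find t such that its first t − 1 steps pass
                and its first t steps fail (the empty prefix counts as passing)
 7:         undo its steps from step t on
 8:         take a step with the best available option in W; return
 9:     if the progress is at least ρ or the segment is empty then return
```

**Lemma 13.** Run$(\rho)$ takes $O(\rho\log^3n)$ time for $\rho=O(n)$, and returns at most $\rho$ steps, all choosing from $W$. If it starts in a true state, then one of the following holds.

1. All its steps are true, and it makes progress at least $\rho$ or completes the chain.
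2. At its first untrue step, the true choice lies outside $W$.

*Proof.* A recursive call has a window $W'$ of radius $\rho$ and starts after progress less than $\rho$. Hence $W'\subseteq W$. There are at most two such calls, and line 8 replaces at least one step. This gives the claims on the number of steps and their choices. The time satisfies $T(\rho)\le2T(\rho/2)+O(\rho\log^2n)$.

We prove the alternatives by induction. They are immediate for $\rho=1$. If the recursive calls make only true steps, then their tests pass. Each makes progress at least $\rho/2$ or completes the chain, so alternative 1 holds.

Otherwise, consider the first untrue step, say step $t^*$ of a recursive call. By induction, the true choice $r^*$ lies outside $W'$. All shorter prefixes pass. If $r^*\in W$, then by Lemma 12, line 6 finds $t=t^*$. Line 8 takes the true step, and the progress exceeds $\rho$ because $r^*\notin W'$. So alternative 1 holds. If $r^*\notin W$, then any rollback of this call has $t\ge t^*$. Step $t^*$ is retained or replaced by another untrue step, so alternative 2 holds. □

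*Proof of Theorem 3.* Call Run$(\rho)$ with the least power of two $\rho>2\nu$. Its window contains every option, and progress cannot exceed $2\nu$. By Lemma 13, it computes the whole chain in $O(\nu\log^3n)$ time. The discarded segments are disjoint and have at most $\nu/2$ bids each, so the total time is $O(n\log^4n)$. Correctness follows from Lemma 11. □
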